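# Multipath congestion control with profit-maximizing routers: long-run optimality under incremental billing

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study a network whose routers split traffic and announce prices on a per-destination basis, and belong to profit-maximizing operators with private costs. Operators choose their splits and price markups, subject to bounds on speed and size, and revise their plans at discrete times. Traffic is billed incrementally: each change of rate adjusts a running payment, at the price in force when the change occurs.**

**We prove that in every Bayes–Nash equilibrium of the discounted game, the expected surplus converges to its maximum. We assume regular convex costs and concave utilities, admissible splits that guarantee delivery, and some price-taking traffic, however small, from every node to every destination. No competition, planner or subsidy is needed. The average loss up to time $T$ is $O((\rho T)^{-1/3})$, where $\rho$ is the smallest discount rate. On a suitable chain of $H$ routers, no voluntary, unsubsidized scheme approaches the optimum before a time of order $H/\rho$.**

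## I. Introduction

Congestion control [11] and adaptive routing [8] can be viewed together as a distributed computation that maximizes the surplus

$$S=\sum_k U_k(x^k)-\sum_l\phi_l(y_l), \tag{1}$$

where $U_k$ is the utility of a source with rate $x^k$, and $\phi_l$ is the cost of a link with load $y_l$. Paganini [16] showed that this can be done with local variables. Each router announces one price per destination and gradually shifts traffic toward cheaper next hops, while sources respond to the price at their access router. This work and its successors [17], [6] assume that routers cooperate. The closing question of [16] is what happens when they seek profit instead.

The answers available from static games are largely negative. Price competition has a bounded efficiency loss on parallel links [1], but the loss can be arbitrarily large with providers in series [2]. The guarantees in [3] concern particular equilibria, and depend on the number of monopolies and the shape of demand. In the simultaneous double auction of [14], strategic bidding by the users and a link supplier destroys the entire surplus. Closest to our setting is the hop-by-hop pricing game of Xi and Yeh [21]. It always has an efficient equilibrium, but its price of anarchy over general topologies is infinite.

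In this paper we show that the dynamic setting of [16] allows a positive answer. Ordinarily a customer sending at rate $y$ and facing price $q$ pays $R=qy$ per unit time. We replace this with

$$\dot R=q\,\dot y. \tag{2}$$

No routing law is prescribed. Operators may own any set of routers and sources, hold monopolies, keep their costs private, and use history-dependent rewards and punishments. Under the assumptions of Sections II and III, chiefly that each node has some price-taking traffic for each destination, *every* equilibrium converges to the optimum (Theorem 7). The guarantee concerns long-run surplus. Proposition 10 shows that no voluntary, unsubsidized scheme can give a similar guarantee for discounted surplus.

Paying for increments is an old idea in economics. It underlies the planning procedures of Drèze and de la Vallée Poussin [7] and Malinvaud [13], in which an honest participant never loses. For these procedures, Roberts [18] proved convergence under myopic manipulation, and Truchon [20] constructed efficient equilibria with far-sighted agents. Related rules appear in monopoly regulation [19] and dynamic auctions [4], and the incentive they create resembles that of Coase's durable-goods monopolist [5]. From work on prediction markets [15], [10] we borrow the principle that bounded total gains force profit opportunities to vanish in equilibrium. Our contribution is a theorem covering all equilibria of a multi-commodity network, in which suppliers are complements, control one another's traffic, and contract only with neighbors.

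## II. Problem formulation

We follow the notation of [16]. Nodes are indexed by $i,j$, and directed links by $l$ or $(i,j)$. Source $k$ sends at rate $x^k$ from node $s(k)$ to destination $d(k)$. A pair $(i,d)$, with $d$ a destination and $i\ne d$, is called an *entry*.

At each entry, a probability vector $\alpha_i^d=(\alpha_{ij}^d)_j$ splits traffic among the outgoing links. Let $w_i^d$ be the total rate of the sources at the entry. Node and link flows satisfy

$$x_i^d=w_i^d+\sum_j y_{ji}^d,\qquad y_{ij}^d=\alpha_{ij}^d x_i^d,\qquad y_l=\sum_d y_l^d, \tag{3}$$

and traffic leaves the network at its destination.

There are two kinds of sources. A *price taker*, $k\in\mathcal K_0$, runs a congestion control protocol. Any other source is *strategic*, and has its rate in a compact interval $I_k\subset[0,\infty)$.

*Assumption 1 (delivery):* Each $\alpha_i^d$ lies in a closed convex set $A_i^d$. Every choice from these sets leaves a path of positive splits from each node to each destination.

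One example is a loop-free choice of permitted next hops, with arbitrary splits among them. Another permits all links, loops included, but reserves a small fraction of traffic for a default next hop. Corollary 8 lets this reserve vanish.

*Assumption 2 (regularity):*

- Each $\phi_l$ is increasing and convex on $[0,\infty)$, with $\phi_l'$ locally Lipschitz and unbounded.
- For $k\in\mathcal K_0$, $U_k$ is increasing and concave on $(0,\infty)$, with $U_k'$ locally Lipschitz and $U_k'(0+)=\infty$.
- For strategic $k$, $U_k$ is concave with Lipschitz derivative on $I_k$.

The list of these functions is drawn at time zero from a finite set, with an arbitrary distribution, and then stays fixed.

*Assumption 3 (coverage):* Every entry has at least one price-taking source.

The demand of that source may be arbitrarily small. Networks without coverage are treated in Corollary 9.

*Problem 1 (SURPLUS):* Maximize (1) subject to (3), $\alpha_i^d\in A_i^d$, $x^k\ge0$, and $x^k\in I_k$ for strategic sources.

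Here $U_k(0)$ means $U_k(0+)$ for a price taker. Costs grow superlinearly, so the maximum is attained. We denote it by $S^*$; it depends on the realized costs and utilities.

## III. Routing and pricing for profit

### A. Control variables

Routers and strategic sources are partitioned arbitrarily among *operators*. We write $i\in o$ or $k\in o$ for ownership by operator $o$. The owner of a router bears the cost of its outgoing links.

Each router announces one price per destination, the same to all its neighbors and sources. This is the average price of [16] plus a *markup* $m_i^d$:

$$q_d^d=0,\qquad q_i^d=m_i^d+\sum_j\alpha_{ij}^d\pi_{ij}^d,\qquad \pi_{ij}^d:=\phi_{ij}'(y_{ij})+q_j^d. \tag{4}$$

For any array indexed by entries we abbreviate as in $q^k:=q_{s(k)}^{d(k)}$. Price takers follow the primal law of [11],

$$\dot x^k=\kappa_k(x^k)\,[U_k'(x^k)-q^k], \tag{5}$$

with $\kappa_k$ positive and locally Lipschitz on $(0,\infty)$.

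The *state* consists of all source rates and splits. Its initial value is given, with positive rates for price takers. The splits and source rates owned by an operator are its *settings*. We use $|\cdot|$ for the maximum norm.

At times $n=0,1,2,\dots$ the operators simultaneously choose *plans* for the period $[n,n+1)$. A plan specifies:

- an admissible path for the operator's settings, starting at their current values, with speed at most $\beta$;
- a measurable path for each of its markups, in a closed subinterval of $[-\bar m,\bar m]$ that contains zero and may depend on the operator's own costs.

The positive numbers $\beta,\bar m$ are arbitrary. So is the length of a period, which we have taken as the unit of time.

At time $n$ an operator knows at least its own cost and utility functions, its settings, its past plans, the loads on its links, and the past prices offered to its routers and sources. It may have any further information about the initial draw and the past, including correlated signals. A *strategy* maps this information to plans, possibly at random.

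### B. Billing and equilibrium

Source $k$ pays its access router $R^k$ per unit time, and router $i$ pays its neighbor $j$ the amount $R_{ij}$ per unit time. From given initial values, these payments follow

$$\dot R^k=q^k\dot x^k,\qquad \dot R_{ij}=\sum_d q_j^d\,\dot y_{ij}^d. \tag{6}$$

The profit rate $\Pi_o$ of an operator is its receipts plus the utility of its sources, less its payments and link costs. For a price taker, put $\Pi_k=U_k(x^k)-R^k$. Payments cancel, so

$$\sum_o\Pi_o+\sum_{k\in\mathcal K_0}\Pi_k=S. \tag{7}$$

Operator $o$ has a discount rate $\rho_o\in(0,1]$; a different upper bound would only change constants. Its payoff is

$$E\int_0^\infty\rho_o e^{-\rho_ot}\,\Pi_o\,dt=E\,\Pi_o(0)+E\int_0^\infty e^{-\rho_ot}\,\dot\Pi_o\,dt. \tag{8}$$

An *equilibrium* is a strategy profile in which no operator can increase (8) by changing its strategy. This is Bayes–Nash equilibrium, with no refinement. Let $\rho=\min_o\rho_o$.

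Below, $C$ and $c$ are positive constants that may change from line to line. They depend on the network data, the initial state, $\beta$ and $\bar m$. They do not depend on the discount rates, the information structure or the equilibrium.

### C. Basic relationships

Regard $\alpha^d$ as a matrix on the nodes other than $d$. By Assumption 1 and compactness,

$$G^d:=(I-\alpha^d)^{-1}=I+\alpha^d+(\alpha^d)^2+\cdots$$

is a bounded Lipschitz function of the splits. Equations (3) and (4) give

$$x^d=(G^d)^Tw^d,\qquad q^d=G^d(m^d+p^d), \tag{9}$$

where $p_i^d:=\sum_j\alpha_{ij}^d\phi_{ij}'(y_{ij})\ge0$.

*Lemma 1:* Any plans determine a unique trajectory, which stays in a fixed compact convex set of states. On this set $x_i^d\ge c$ and $\kappa_k\ge c$. Flows, prices and the velocities of rates and flows are bounded by $C$. They are Lipschitz in the state when markups and velocities of settings are held fixed.

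*Proof:* Let $L$ be the number of links. Some link out of $s(k)$ has split at least $1/L$, so (9) gives

$$q^k\ge L^{-1}\min_l\phi_l'(x^k/L)-C.$$

Hence the right side of (5) is negative when $x^k$ is large, whatever the other variables are. This bounds all rates, flows and prices. Since $U_k'(0+)=\infty$, the right side of (5) is then positive near zero. So each price taker stays in a compact subinterval of $(0,\infty)$, where (5) is Lipschitz in the state and measurable in time. The rest follows from (9) and Assumption 3. ■

The next identity is the counterpart, for one operator, of the differential balance in [16, Lemma 3]. Derivatives are understood almost everywhere.

*Lemma 2:* Under any plans,

$$\dot\Pi_o=\sum_{i\in o}\sum_{d\ne i}\Big[m_i^d\dot x_i^d-x_i^d\,\dot\alpha_i^d\cdot\pi_i^d\Big]+\sum_{k\in o}(U_k'-q^k)\dot x^k, \tag{10}$$

$$\dot\Pi_k=\kappa_k\,(U_k'-q^k)^2,\qquad k\in\mathcal K_0. \tag{11}$$

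*Proof:* By (3) and (6), the receipts of entry $(i,d)$ change at rate $q_i^d\dot x_i^d$. Its contribution to payments and link costs changes at rate

$$\sum_j\pi_{ij}^d\,\dot y_{ij}^d=(\alpha_i^d\cdot\pi_i^d)\,\dot x_i^d+x_i^d\,\dot\alpha_i^d\cdot\pi_i^d.$$

Subtract and use (4). A source's utility less its payment changes at rate $(U_k'-q^k)\dot x^k$, which with (5) gives (11). ■

We say an operator *stands still* if it sets its markups to zero and freezes its settings. By (10), this keeps its profit rate constant, whatever the others do.

We will also need to separate the effects of pricing and routing. Let $m_o$ be the array of $o$'s markups, extended by zero to the other entries.

*Lemma 3:* As a function of the state, the markups and the velocities of settings, $\dot\Pi_o=M_o+Q_o$, where:

(a) $Q_o$ does not depend on $m_o$, vanishes when $o$'s settings are frozen, and is $C$-Lipschitz in the state.

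(b) $M_o$ does not depend on the velocities of $o$'s settings, and is $C|m_o|$-Lipschitz in the state.

(c) Halving $m_o$, with the other arguments fixed, changes $M_o$ to at least $\frac12M_o+c|m_o|^2$.

*Proof:* Let $\tilde q^d=G^dm_o^d$, with $\tilde q_d^d=0$. By (9), $q-\tilde q$ does not depend on $m_o$. Differentiating (3) gives $\dot x^d=(G^d)^T(\dot w^d+(\dot\alpha^d)^Tx^d)$, so

$$\sum_{i\in o}\sum_{d\ne i} m_i^d\dot x_i^d=\sum_k\tilde q^k\dot x^k+\sum_{i,d,j}x_i^d\dot\alpha_{ij}^d\tilde q_j^d.$$

Substituting in (10), we obtain the decomposition with

$$M_o=\sum_{k\notin o}\tilde q^k\dot x^k+\sum_{i\notin o}\sum_{d,j}x_i^d\dot\alpha_{ij}^d\tilde q_j^d,$$

$$Q_o=\sum_{k\in o}(U_k'-q^k+\tilde q^k)\dot x^k-\sum_{i\in o}\sum_{d,j}x_i^d\dot\alpha_{ij}^d(\pi_{ij}^d-\tilde q_j^d).$$

In $M_o$, the velocity of a price taker stands for the right side of (5). Parts (a) and (b) follow from these formulas and Lemma 1.

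Halving $m_o$ halves $\tilde q$, and adds $\kappa_k\tilde q^k/2$ to the velocity of each price taker. So $M_o$ becomes

$$\tfrac12M_o+\tfrac14\sum_{k\in\mathcal K_0}\kappa_k(\tilde q^k)^2.$$

By Assumption 3 the sum is at least $c|\tilde q|^2$. Since $m_o^d=(I-\alpha^d)\tilde q^d$, we have $|m_o|\le2|\tilde q|$, which proves (c). ■

## IV. Global convergence of equilibria

Fix an equilibrium. We test it against deviations that begin at a deterministic time $t$ and end by standing still forever. The trajectory before $t$ is unchanged. So are the other operators' plans for the period containing $t$, because plans are chosen simultaneously. We always compare the two trajectories for the same realization of these plans.

### A. Continuation values

Define

$$V_o(t)=E\int_t^\infty e^{-\rho_o(s-t)}\,\dot\Pi_o(s)\,ds,\qquad V=\sum_oV_o. \tag{12}$$

By (8), no deviation beginning at $t$ can make this expectation exceed $V_o(t)$. Also define

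$$g(t)=E[S^*-S(t)],\qquad W=g-V,\qquad \eta(t)=\max_{k\in\mathcal K_0}|U_k'(x^k)-q^k|.$$

*Lemma 4:* We have $V_o\ge0$, $\dot V\ge-C$, $0\le W\le g$, and

$$\dot W\le-\rho V-c\,E\eta^2. \tag{13}$$

*Proof:* Standing still from time $t$ makes the integral in (12) zero. Hence $V_o(t)\ge0$ and $W\le g$. Next,

$$\dot V_o=\rho_oV_o-E\dot\Pi_o\ge-C.$$

Combining this identity with (7) gives

$$\dot W=-\sum_o\rho_oV_o-\sum_{k\in\mathcal K_0}E\dot\Pi_k,$$

and (13) follows from (11).

Finally, $g\ge0$ implies $V\ge-W$, so $\dot W\le\rho W$. If $W$ were ever negative, then $-W$, and with it $V$, would grow exponentially. But $V\le C/\rho$ by Lemma 1. ■

Thus $W$ serves as a Lyapunov function, even though the surplus need not be monotone. For $n\ge1$ put

$$a_n=\int_{n-1}^{n+1}\big(V+E\eta^2\big)\,dt.$$

Since $\rho\le1$, Lemma 4 gives

$$W(n-1)-W(n+1)\ge c\rho\,a_n,\qquad \sum_na_n<\infty. \tag{14}$$

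It remains to show that $a_n$ can be small only near the optimum.

### B. Markups

*Lemma 5:* If $[t,t+h]\subset[n,n+1]$, then

$$E\int_t^{t+h}|m|^2ds\le C\,\big[V(t)+V(t+h)+h^3\big]. \tag{15}$$

*Proof:* Consider two deviations by operator $o$. In both, it halves its planned markups on $[t,t+h]$ and stands still afterwards. In the first it freezes its settings at $t$. In the second it follows its planned settings until $t+h$. Below, $M_o$, $Q_o$ and $m_o$ are evaluated on the equilibrium trajectory.

Under the first deviation the state stays within $Ch$ of the equilibrium state, because speeds are bounded. By Lemma 3, profit grows on $[t,t+h]$ at a rate of at least

$$\tfrac12M_o+c|m_o|^2-Ch|m_o|.$$

Under the second deviation, only the rates of price takers differ from the equilibrium state. Gronwall's inequality applied to (5) bounds the difference by $C\int_t^{t+h}|m_o|$. By Lemma 3, profit grows at a rate of at least

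$$\tfrac12M_o+Q_o+c|m_o|^2-C\int_t^{t+h}|m_o|.$$

Neither deviation is profitable. Average the two resulting inequalities, noting that the discount factors lie in $[e^{-1},1]$:

$$V_o(t)\ge\tfrac12E\int_t^{t+h}e^{-\rho_o(s-t)}\dot\Pi_o\,ds+E\int_t^{t+h}\big(c|m_o|^2-Ch|m_o|\big)ds.$$

The first expectation equals $V_o(t)-e^{-\rho_oh}V_o(t+h)$, which is at least $-V_o(t+h)$. In the second, use $Ch|m_o|\le\frac c2|m_o|^2+C^2h^2/(2c)$. Summing over operators gives (15). ■

### C. Routes and rates

Announced prices can jump, so we measure optimality with smoother quantities. Choose one price taker at each entry, let $u_i^d(t)$ be its marginal utility, and put $u_d^d=0$. Define

$$\lambda_{ij}^d=\phi_{ij}'(y_{ij})+u_j^d,\qquad r_i^d=u_i^d-\alpha_i^d\cdot\lambda_i^d,$$

and the nonnegative quantities

$$\begin{aligned}
\Gamma_i^d&=\max_{a\in A_i^d}\,(\alpha_i^d-a)\cdot\lambda_i^d,\\
\Gamma^k&=\max_{\xi\in I_k}\,(U_k'(x^k)-u^k)(\xi-x^k), && k\notin\mathcal K_0,\\
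\Gamma^k&=|U_k'(x^k)-u^k|, && k\in\mathcal K_0.
\end{aligned} \tag{16}$$

The Appendix shows that

$$S^*-S\le C\,(|r|+|\Gamma|). \tag{17}$$

By Lemma 1, $u$ and $r$ are Lipschitz in time. Comparing with (4), we also have

$$|u-q|\le\eta,\qquad |r-m|\le2\eta. \tag{18}$$

*Proposition 6:* For every $n\ge1$, $g(n)\le Ca_n^{1/4}$.

*Proof:* Since $g$ is bounded, it suffices to prove $g(n)\le Ch$ for every $h\in(0,\frac13]$ with $h^4\ge a_n$. We bound the terms of (17) at time $n$ in three steps.

*Price takers.* By Cauchy–Schwarz, every interval $J\subset[n,n+1]$ of length $h$ satisfies

$$\frac1h\int_JE\eta\le(a_n/h)^{1/2}\le h. \tag{19}$$

Likewise $\zeta:=\int_{n-1}^n\eta$ has $E\zeta\le h$.

Let $\hat q=\int_{n-1}^nq$ be the average price in the previous period. By (5), the marginal utility of a price taker moves at speed at most $C\eta$. Hence $|U_k'(x^k(n))-\hat q^k|\le C\zeta$ for all $k\in\mathcal K_0$, and so

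$$|u(n)-\hat q|\le C\zeta,\qquad \Gamma^k(n)\le C\zeta\quad(k\in\mathcal K_0). \tag{20}$$

*The residual.* Integrate (15) over $t\in[n,n+2h]$. Each point of $[n+h,n+2h]$ belongs to $[t,t+h]$ for a set of $t$ of length $h$. Therefore

$$h\int_{n+h}^{n+2h}E|m|^2\le C(a_n+h^4)\le Ch^4.$$

The average of $E|m|$ on this interval is thus at most $Ch$. By (18), (19) and the Lipschitz continuity of $r$,

$$E|r(n)|\le Ch. \tag{21}$$

*Settings.* At time $n$, operator $o$ can solve the maximizations in (16) for its own settings, with $\hat q$ in place of $u(n)$. This gives a target $\hat z$ for each setting $z$. Consider the deviation that uses zero markups and $\dot z=b(\hat z-z)$ on $[n,n+h]$, and then stands still. Here $b>0$ is a constant small enough to respect the speed limit.

Let $q^\circ(s)$ be the prices under this deviation, for $s\in[n,n+h]$. Both trajectories stay within $Ch$ of the state at time $n$, and only $o$'s markups differ. So (9) and (18) give

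$$|q^\circ(s)-u(n)|\le C\big(|m(s)|+\eta(s)+h\big)\le C\big(|r(n)|+\eta(s)+h\big).$$

Marginal costs and utilities stay within $Ch$ of their values at $n$. By (20), each target attains the corresponding maximum in (16) to within $C\zeta$. The velocity of a setting is $be^{-b(s-n)}(\hat z-z(n))$, and node flows lie in $[c,C]$. Thus (10) shows that profit grows at a rate of at least

$$c\,\Gamma_o-C\big(|r(n)|+\eta(s)+\zeta+h\big),$$

where $\Gamma_o$ is the sum of the terms (16) for $o$'s settings at time $n$. Since the deviation is not profitable, (19) and (21) yield

$$V_o(n)\ge ch\,E\Gamma_o-Ch^2.$$

On the other hand, $\dot V\ge-C$ implies

$$V(n)\le h^{-2}\int_n^{n+h^2}V+Ch^2\le Ch^2.$$

Hence $E\Gamma_o\le Ch$ for every operator. Together with (20), (21) and (17), this gives $g(n)\le Ch$. ■

We can now state the main result.

*Theorem 7:* Under Assumptions 1–3, every equilibrium of the game of Section III satisfies

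$$\lim_{t\to\infty}E[S^*-S(t)]=0,\qquad \lim_{n\to\infty}E\int_n^{n+1}|m|^2dt=0.$$

Moreover, for every $T>0$,

$$\frac1T\int_0^TE[S^*-S(t)]\,dt\le\frac{C}{(\rho T)^{1/3}}, \tag{22}$$

with $C$ independent of the equilibrium, the information structure and the discount rates.

*Proof:* Put $W_j=W(2j)$. By Lemma 4, $g(2j+1)\ge W_{j+1}$. So (14) and Proposition 6 give

$$W_j\ge W_{j+1}(1+\sigma_j),\qquad \sigma_j:=c\rho W_{j+1}^3.$$

The numbers $\sigma_j$ are bounded, because $W\le g(0)$. As long as $W_{j+1}>0$,

$$W_{j+1}^{-3}-W_j^{-3}\ge W_{j+1}^{-3}\frac{\sigma_j}{1+\sigma_j}\ge c\rho.$$

Since $W$ is nonincreasing and bounded, it follows that $W(t)\le C(\rho t)^{-1/3}$.

By (13), $\int_0^\infty V\le g(0)/\rho$. With $V\ge0$ and $\dot V\ge-C$, this forces $V(t)\to0$. Hence $g=W+V\to0$, and

$$\frac1T\int_0^Tg\le C(\rho T)^{-1/3}+\frac{g(0)}{\rho T}.$$

This proves (22) for $\rho T\ge1$. For $\rho T<1$ it holds because $g$ is bounded.

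Finally, fix $h<\frac12$ and integrate (15) over $t\in[n,n+1-h]$. Adding the two end intervals of length $h$ gives

$$E\int_n^{n+1}|m|^2\le C(a_n/h+h).$$

Let $n\to\infty$, and then $h\to0$. ■

### D. Unrestricted routing and sparse demand

We first recover the optimum of [16, Problem 2], where all routes are allowed. Take any directed graph in which every node can reach every destination. Let $S^{**}$ be the maximum of (1) over permitted source rates and all balanced flows.

Fix a tree of default routes toward each destination, with splits $\alpha^0$. Let $A(\varepsilon)$ permit every split that gives the default next hop at least a fraction $\varepsilon$. Suppose the initial splits lie in $A(\varepsilon_0)$, with $\varepsilon_0>0$.

*Corollary 8:* Under Assumptions 2 and 3, there is a sequence $\varepsilon_n\downarrow0$, independent of the discount rates, with the following property. If splits are confined to $A(\varepsilon_n)$ in period $n$, every equilibrium satisfies

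$$\lim_{T\to\infty}\int_T^{T+1}E[S^{**}-S(t)]\,dt=0.$$

*Proof:* Costs are increasing, so some optimal flow has no cycles for any destination. Take its splits $\alpha^*$, using default routes at entries without traffic. These splits connect every node to every destination, so flows are continuous at $\alpha^*$. Using $\varepsilon\alpha^0+(1-\varepsilon)\alpha^*$, we see that the optimum $S^*(\varepsilon)$ over $A(\varepsilon)$ tends to $S^{**}$.

Let $C(\varepsilon)$ bound both $|\dot\Pi_o|$ and the constant of Proposition 6 for $A(\varepsilon)$. Let $\varepsilon_n$ decrease so slowly that $C(\varepsilon_n)=O(n^{1/4})$, and define $g$ using $S^{**}$.

Now $V$ grows at most polynomially. The proof of Lemma 4 therefore still shows that $V_o\ge0$, that $W$ is nonnegative and nonincreasing, and that $\int V<\infty$. It also gives $\int E\sum_{k\in\mathcal K_0}\dot\Pi_k<\infty$.

Define $a_n'$ as $a_n$, with $\sum_{k\in\mathcal K_0}\dot\Pi_k$ in place of $\eta^2$. Then $\sum a_n'<\infty$. By (11), $a_n\le Ca_n'$ with a constant depending only on $\varepsilon_n$; we include this factor in $C(\varepsilon)$ when choosing the sequence.

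The proofs of Lemma 5 and Proposition 6 use bounds on the trajectory only up to time $n+1$, and until then the splits lie in $A(\varepsilon_n)$. Hence

$$g(n)\le E[S^{**}-S^*(\varepsilon_n)]+O\big((na_n')^{1/4}\big).$$

Summability implies $\liminf na_n'=0$. So $\liminf g(n)=0$, and $W\to0$. The claim follows from $g=W+V$ and $\int V<\infty$. ■

Now suppose Assumption 3 fails at $P$ entries. At each one, add a *probe*: a price taker with the fictitious utility $\varepsilon\log x$. Let $S_0$ be the real surplus, which counts the probes' load but not their utility. Let $S_0^*$ be the optimum without probes.

*Corollary 9:* Under Assumptions 1 and 2, every equilibrium of the network with probes satisfies

$$\liminf_{t\to\infty}ES_0(t)\ge ES_0^*-P\varepsilon.$$

*Proof:* The feasible rates and flows form a convex set, since the outgoing flow at each entry lies in the cone generated by $A_i^d$. At a maximizer of $S=S_0+\varepsilon\sum_{\rm probes}\log x^k$, the derivative of $S$ toward the optimum without probes is nonpositive. The probe terms contribute $-P\varepsilon$ to this derivative. By concavity of $S_0$, that maximizer satisfies $S_0^*-S_0\le P\varepsilon$.

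By Theorem 7 and compactness, the state approaches the set of maximizers in probability. The claim follows because $S_0$ is bounded and continuous on the set of Lemma 1. ■

By (11), a probe's payment exceeds its initial value by at most $\varepsilon\log(x^k(t)/x^k(0))$.

## V. Practical implementation issues

Both parties to a bill (6) can compute it from the announced price and the traffic between them. Implementation requires that these running payments be enforced, and that a router quote one price to all its customers. Price takers never lose relative to their initial position, although the operators may capture most of the gains. We now examine what else is needed.

*The billing rule matters.* Take one router, one link with cost $y^2/2$, and one price taker with $U=2\sqrt x$ and $\kappa=1$. Allow markups in $[-2,2]$. The optimal rate is $1$. Under per-packet billing the profit rate is

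$$qx-x^2/2=\sqrt x-x\dot x-x^2/2.$$

After integration by parts, the payoff is a constant plus the discounted average of $\sqrt x-(1+\rho)x^2/2$. An operator that starts at the maximizer $x=(2+2\rho)^{-2/3}<1$ therefore stays there forever.

*Coverage cannot simply be dropped.* Take links $(1,3)$, $(1,2)$ and $(2,3)$, each with cost $y^2/2$. There is a single price taker, from 1 to 3, with $U=\log x$. Start at $x=1$, with all traffic on the direct link. Let router 1 stand still, and let router 2, separately owned, keep markup 1.

Router 2 cannot gain by deviating, since it receives no traffic. If router 1 deviates, (7) and Lemma 2 bound its increase in profit rate by the increase in $S-x_2$. With flows $f_1$ and $f_2$ on the direct and indirect routes,

$$S-x_2=\log(f_1+f_2)-f_1^2/2-f_2^2-f_2.$$

This is maximal at the initial point $(1,0)$. So we have an equilibrium that never uses the second route, although the optimum does.

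*Delay is unavoidable.* Consider any scheme for determining flows and payments, with initial payments that are balanced and independent of private costs. Suppose that, in the equilibrium considered:

1. there is no subsidy, so profit rates sum to at most $S$;
2. participation is voluntary, so every participant, given its own cost, expects a discounted average profit of at least its initial profit;
3. a low-cost router can imitate a high-cost one.

Our game has the first two properties. It has the third in the network below when markup limits are imposed on $\theta_i+m_i$. The following bound adapts the argument of Mailath and Postlewaite [12].

*Proposition 10:* For each $H\ge256$ there is a chain of $H$ separately owned routers, satisfying Assumptions 1–3, with $ES^*\ge H/4-1$ and the following property. For every common discount rate $\rho$ and every scheme as above,

$$E\int_0^\infty\rho e^{-\rho t}S\,dt\le19He^{-H/128},$$

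and, for $T=H/(256\rho)$,

$$\frac1T\int_0^TES\,dt\le19He^{-H/256}.$$

*Proof:* Router $i$ has one outgoing link, with cost $\theta_iy+\gamma y^2$. The $\theta_i$ are independent, uniform on $\{0,1\}$, and private. Each router has one price taker, with initial rate $\gamma$.

Put $v=3H/4$. The first source has utility within $\gamma$ of $v\min(x,1)$, and the others have utilities between $0$ and $\gamma$. Assumption 2 is met by smoothing the corner and using small multiples of $\sqrt x/(1+\sqrt x)$.

Write $Z=\sum_i\theta_i$, $\xi=\min(x^1,1)$ and $\delta=e^{-H/128}$. Every link carries at least $\xi$. Choose $\gamma$ so small that

$$S\le(v-Z)\xi+\delta,\qquad ES(0)-\tfrac12\sum_iy_i(0)\ge-\delta,\qquad ES^*\ge H/4-1.$$

Let a bar denote the discounted time average. By imitation, the payoff of a router with $\theta_i=0$ exceeds that with $\theta_i=1$ by at least $E[\bar y_i\mid\theta_i=1]$. Participation of the high-cost type then gives

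$$E\bar\Pi_i\ge E\Pi_i(0)-\tfrac12y_i(0)+E[\theta_i\bar y_i].$$

Sum over routers, and use participation of the sources and the absence of subsidy. This gives $E\bar S\ge E[Z\bar\xi]-\delta$, so

$$E[(2Z-v)\bar\xi]\le2\delta.$$

Hoeffding's inequality gives $\Pr(Z\le7H/16)\le\delta$. Also

$$2Z-v\ge H/8-H\,\mathbf 1\{Z\le7H/16\}.$$

As $0\le\bar\xi\le1$, we obtain $E\bar\xi\le24\delta$. Consequently,

$$\frac1T\int_0^TE\xi\le\frac{e^{\rho T}}{\rho T}E\bar\xi\le24e^{-H/256}.$$

Both claims follow from $S\le v\xi+\delta$. ■

So the time scale $1/\rho$ in (22) is necessary, and no fixed fraction of the optimal discounted surplus can be guaranteed.

*Existence of equilibria.* Our proofs remain valid if plans are confined to any class closed under the deviations of Section IV. One such class has $\dot z=b(t)(\hat z(t)-z)$ for each setting, with bounded gains $b\ge0$ and admissible targets. The total variation per period of each of $m$, $b$ and $\hat z$ is bounded by a large constant, counting a final jump of $m$ and $b$ to zero.

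This class is compact in $L^1$, and payoffs are continuous on sequences of such plans. By [9], a game with compact action sets, continuous payoffs and publicly observed past actions has a subgame-perfect equilibrium when public randomization is available. This gives existence when costs and utilities are commonly known. We have not established existence for general private information.

## VI. Conclusions and Future work

We have studied the node-based architecture of [16] with routers that maximize profit. If traffic is billed on increments and every entry has some price-taking demand, then under our regularity and timing assumptions all equilibria converge to the social optimum. An operator can always keep its current profit rate by standing still, so threats cannot hold the network at an inefficient point. Market power can still affect the division of the surplus and the time needed to reach the optimum.

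We do not know whether the exponent $1/3$ in (22) is sharp. Hard capacity constraints with dual congestion control are not covered. Another open question is how running payments should be treated when demands and costs change over time.

## Appendix: distance from the optimum

We prove (17). For any rates and flows satisfying (3), and any array $u$ with $u_d^d=0$,

$$\sum_ku^kx^k=\sum_d\sum_{(i,j)}y_{ij}^d\,(u_i^d-u_j^d). \tag{23}$$

Let $(\check x,\check\alpha,\check y)$ solve Problem 1. By concavity,

$$S^*-S\le\sum_kU_k'(x^k)(\check x^k-x^k)-\sum_l\phi_l'(y_l)(\check y_l-y_l).$$

Applying (23) to both flows rewrites the right side as

$$\sum_k(U_k'(x^k)-u^k)(\check x^k-x^k)+\sum_{i,d}\check x_i^d\,(u_i^d-\check\alpha_i^d\cdot\lambda_i^d)-\sum_{i,d}x_i^d\,r_i^d.$$

Current flows are bounded by Lemma 1. The chosen optimal flows are bounded because there are finitely many profiles of costs and utilities. So each term of the first sum is at most $C\Gamma^k$. In the second sum,

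$$u_i^d-\check\alpha_i^d\cdot\lambda_i^d\le r_i^d+\Gamma_i^d.$$

This gives (17).
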